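# Exact minimax risk of functional linear quantile regression on a multi-dimensional domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the asymptotic minimax prediction risk, including its constant, for functional linear quantile regression with a slope function in a Sobolev ball. The conditional distribution function of the error is only required to leave the level $\tau$ with slope at least $\kappa$. It may have atoms or gaps and may depend arbitrarily on the predictor. We prove that the minimax risk is asymptotic to Pinsker's value with noise variance $\tau(1-\tau)/\kappa^2$. This sharpens the rate theorem of Zhang, Liu, Kong, Jiang and Huang (2024) under weaker assumptions: the domain has any dimension, the slope has any positive smoothness, and any moment of order above two replaces the fourth moment. The proof replaces the check loss by a strongly convex surrogate learned from the data, and then linearizes the minimizer of the surrogate.

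*Keywords:* Convex order; functional linear regression; minimax risk; multi-dimensional domain; Pinsker constant; quantile regression

## 1. Introduction

Functional linear quantile regression describes a conditional quantile of a scalar response as a linear functional of a random curve or image. Zhang et al. (2024) study a predictor on a planar domain whose covariance kernel generates the Sobolev space of order $s>1$, with a slope in a Sobolev ball of order $r>1$. Their main result, Theorems 3.6 and 3.7, gives the minimax rate $n^{-(r+s)/(r+s+1)}$ for the squared prediction error. They assume bounded kurtosis of the predictor. Their only condition on the errors is linear growth of the conditional distribution function away from the quantile.

In this article we find the minimax risk over this whole class of errors. If $\kappa$ is the constant in the growth condition, then

$$\inf_{\hat\beta}\sup E\|\hat\beta-\beta_0\|_C^2=\{1+o(1)\}\,\mathcal R_n ,$$

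where $\|\cdot\|_C$ is the prediction norm and $\mathcal R_n$ is Pinsker's value for Gaussian noise of variance $\tau(1-\tau)/\kappa^2$. The lower bound already holds for errors with smooth densities. The upper bound is attained without knowing the law of the predictor or of the errors.

The difficulty lies in the upper bound. In this class, regression quantiles need not be asymptotically normal or centered, even in fixed dimension (Knight, 1998). A bias as large as the stochastic error does not affect a rate, but it can change a constant. We therefore first construct, by a sequential game, a smooth surrogate loss with curvature at least $\kappa$ whose population minimizer is close to the true slope. We then show that this minimizer is nearly a computable affine function of one mean vector. The result is an almost unbiased estimator with the required covariance bound, to which Pinsker's filter applies.

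Earlier work on this model gives rates. Kato (2012) uses principal components, and Li et al. (2021) use a reproducing kernel Hilbert space (RKHS) with sub-Gaussian predictors. Chinot, Lecué and Lerasle (2020) obtain rates for Lipschitz losses under moments of order above two. Exact constants go back to Pinsker (1980); see Efromovich and Pinsker (1996) for heteroscedastic mean regression. The closest results that we know of are those of Meister (2011) and Cai and Zhou (2009). The former finds sharp constants in functional linear mean regression with Gaussian errors. The latter reduce univariate median regression to Gaussian regression for independent, identically distributed errors with a regular symmetric density. Neither covers the errors considered here.

Our proofs borrow several tools. Choosing a forecast to defeat a mixture of tests is the idea of defensive forecasting (Vovk, Takemura and Shafer, 2005), and we combine it with second-order exponential weights (Cesa-Bianchi, Mansour and Stoltz, 2007). Lemma 3.4 is a finite form of barycentric transport duality (Gozlan et al., 2017; Gozlan and Juillet, 2020). Bias removal by band-limited approximation and by U-statistics appears in Zhou and Li (2019) and Zhou, Li and Zhang (2021).

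Section 2 introduces the model and outlines the estimator. Section 3 contains the assumptions, the main results (Theorems 3.8 and 3.9) and all proofs. Section 4 discusses their scope.

## 2. Functional linear quantile regression in a Sobolev space

Let $\mathcal T\subset\mathbb R^d$ be a bounded Lipschitz domain, and write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal L_2(\mathcal T)$. The predictor $X$ is a centered, square integrable random element of $\mathcal L_2(\mathcal T)$ with covariance function $C$. We observe $n$ independent copies of $(X,Y)$, where

$$Y=\langle X,\beta_0\rangle+W$$

and zero is the conditional $\tau$-quantile of $W$ given $X$. As in the rate theorems of Zhang et al. (2024), the intercept is zero. The prediction norm is given by $\|\beta\|_C^2=E\langle X,\beta\rangle^2$.

Fix $r>0$. Let $\mathcal H$ be the Sobolev space $\mathcal W_2^r(\mathcal T)$ with any fixed Hilbert norm equivalent to the usual one, and let $\mathcal B=\{\beta:\|\beta\|_{\mathcal H}\le B\}$. Put $\psi(y)=\tau-1\{y<0\}$, so that $\rho(y)=y\psi(y)$ is the check loss.

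### 2.1. The benchmark risk

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the quadratic form $\|\cdot\|_C^2$ on $\mathcal H$. They are the eigenvalues of the composite operator of Cai and Yuan (2012). With $\kappa$ as in Assumption 2 below, define

$$\mathcal R_n=\min_{u\ge 0}\Big\{B^2u^2+\frac{\sigma^2}{n}\sum_k\big(1-u\lambda_k^{-1/2}\big)_+^2\Big\},\qquad \sigma^2=\frac{\tau(1-\tau)}{\kappa^2}. \tag{1}$$

### 2.2. Estimation through a surrogate loss

The estimator uses $o(n)$ observations for three preparations: localizing the slope, learning a surrogate loss, and linearizing its minimizer. The other observations enter through a single average of scores, to which we apply the filter in (1). The details are in Subsections 3.3, 3.4 and 3.6.

## 3. Theoretical properties

Subsections 3.1 and 3.2 give the assumptions and their first consequences. Subsections 3.3 and 3.4 develop the two main tools. The minimax theorems are stated in Subsection 3.5 and proved in Subsection 3.6.

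Throughout, $n$ is large. Bounds written with $\lesssim$, $\asymp$, $O$ and $o$ depend only on $\mathcal T,\mathcal H,B,\tau$ and the constants in the assumptions. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Solutions of optimization problems are chosen measurably.

### 3.1. Covariance function

**Assumption 1.** For some $s>d/2$, the RKHS of $C$ equals $\mathcal W_2^s(\mathcal T)$, with equivalent norms.

This covers the Matérn kernels. Put $\gamma=(r+s)/d>1/2$ and

$$\|\beta\|_\circ=\sup\{\langle g,\beta\rangle:\|g\|_{\mathcal W_2^s}\le1\}.$$

The same supremum over the unit ball of the RKHS equals $\|\beta\|_C$. Hence $\|\cdot\|_\circ$ is a known norm equivalent to $\|\cdot\|_C$. Let $\{e_k\}$ be an orthonormal basis of $\mathcal H$ that diagonalizes $\|\cdot\|_\circ^2$, with decreasing eigenvalues $\lambda_k^\circ$. For $u>0$, set $Q_u(X)=\sum_k\langle X,e_k\rangle^2/(\lambda_k^\circ+u^2)$.

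**Lemma 3.1.** *Under Assumption 1, $\lambda_k\asymp\lambda_k^\circ\asymp k^{-2\gamma}$. Moreover,*

$$EQ_u(X)\lesssim u^{-1/\gamma},\qquad \langle X,\beta\rangle^2\le Q_u(X)\big(\|\beta\|_\circ^2+u^2\|\beta\|_{\mathcal H}^2\big). \tag{2}$$

**Proof.** The embedding $\iota_a:\mathcal W_2^a\to\mathcal L_2$ has singular values $O(k^{-a/d})$, by extension to a torus and truncation of the Fourier series. Since $\|\beta\|_\circ=\|\iota_s^*\iota_r\beta\|_{\mathcal W_2^s}$, the product inequality for singular values gives $\lambda_k^\circ\lesssim k^{-2\gamma}$.

Conversely, take $k$ disjoint translates in $\mathcal T$ of a smooth bump of width $h\asymp k^{-1/d}$. On their span, scaling and interpolation give $\|\beta\|_{\mathcal W_2^a}\lesssim h^{-a}\|\beta\|_{\mathcal L_2}$. Therefore

$$\|\beta\|_\circ\ge\|\beta\|_{\mathcal L_2}^2/\|\beta\|_{\mathcal W_2^s}\gtrsim h^{r+s}\|\beta\|_{\mathcal H}.$$

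The min–max principle gives $\lambda_k^\circ\gtrsim k^{-2\gamma}$ and $\lambda_k\asymp\lambda_k^\circ$. Summation and the Cauchy–Schwarz inequality yield (2). □

Write $\delta_m=m^{-\gamma/(2\gamma+1)}$, $\delta=\delta_n$ and $N=n\delta^2=\delta^{-1/\gamma}$. For small $u$, the objective in (1) has order $u^2+u^{-1/\gamma}/n$. Thus $\mathcal R_n\asymp\delta^2$, and the minimizer satisfies $u_n\asymp\delta$.

### 3.2. The check loss function and least favourable distributions

**Assumption 2.** For constants $\kappa,w_0>0$ with $\kappa w_0<\min(\tau,1-\tau)$, almost surely

$$P(W\le w\mid X)\ge\tau+\kappa w,\qquad P(W\le-w\mid X)\le\tau-\kappa w,\qquad 0<w\le w_0 .$$

This is Assumption 2 of Zhang et al. (2024), with an atom at zero also allowed. The display itself forces $\kappa w_0\le\min(\tau,1-\tau)$. Strict inequality is needed only for the lower bound.

**Assumption 3.** For some $p\in(2,3]$ and $C_p<\infty$, $E|\langle X,\beta\rangle|^p\le C_p\|\beta\|_C^p$ for all $\beta\in\mathcal H$.

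Bounded kurtosis implies Assumption 3.

**Assumption 4.** The slope function $\beta_0$ belongs to $\mathcal B$.

These assumptions are in force from now on. The identity of Knight (1998) gives

$$E\{\rho(W-v)-\rho(W)\mid X\}=\int_0^v\{P(W\le w\mid X)-\tau\}\,dw\ge\frac\kappa2\min(v^2,w_0|v|). \tag{3}$$

Let $\ell(\beta)=E\{\rho(Y-\langle X,\beta\rangle)-\rho(W)\}$, and let $\ell_m$ be its empirical version for $m$ observations. Minimizing $\ell_m$ means minimizing the empirical check loss.

**Lemma 3.2.** *(i) Let $\mathcal K\subset\mathcal B$ be closed and convex, contain $\beta_0$, and have $\|\cdot\|_\circ$-diameter at most $u$. A minimizer $\beta'$ of $\ell_m$ over $\mathcal K$ satisfies $E\ell(\beta')\lesssim m^{-1/2}u^{1-1/(2\gamma)}$.*

*(ii) From $21m$ observations one can compute $\check\beta\in\mathcal B$ with $E\|\check\beta-\beta_0\|_\circ^{10}\lesssim\delta_m^{10}$.*

**Proof.** Symmetrization, contraction, and (2) applied to a Rademacher average of the predictors give

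$$E\sup_{\beta\in\mathcal B,\ \|\beta-\beta_0\|_\circ\le u}|\ell_m(\beta)-\ell(\beta)|\lesssim u\{EQ_u(X)/m\}^{1/2}\lesssim m^{-1/2}u^{1-1/(2\gamma)}. \tag{4}$$

This proves (i).

For $\beta\in\mathcal B$, the variable $V=\langle X,\beta-\beta_0\rangle$ has a bounded second moment. By Assumption 3, there is a constant $a$ with $EV^21\{|V|>a\}\le EV^2/2$. Hence (3) gives $\ell(\beta)\gtrsim\|\beta-\beta_0\|_\circ^2$ on $\mathcal B$. Apply (4) and Markov's inequality on dyadic shells. The minimizer of $\ell_m$ over $\mathcal B$ then has error above $y\delta_m$ with probability $O(1/y)$, for $y\ge1$.

We now use median selection (see Hsu and Sabato, 2016). Among 21 independent such minimizers, choose the center of a smallest $\|\cdot\|_\circ$-ball containing 11 of them. Its error exceeds $3y\delta_m$ only if at least 11 of the errors exceed $y\delta_m$. This has probability $O(y^{-11})$, which proves (ii). □

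**Lemma 3.3.** *For each $a>0$ there are positive densities $\varphi(y\mid z)$, $z\in\mathbb R$, smooth in $(y,z)$, with the following properties. If $Y\sim\varphi(\cdot\mid z)$, then $W=Y-z$ satisfies Assumption 2. The score in $z$ is bounded, the Fisher information $I(z)$ is continuous, and $I(0)\le(1+a)/\sigma^2$.*

**Proof.** Take $\kappa'$ slightly larger than $\kappa$. There is a smooth positive density $\varphi_0$ with $\tau$-quantile zero and bounded logarithmic derivative that equals $\kappa'$ near $[-w_0,w_0]$. Approximating a multiple of $\psi$ in $\mathcal L_2(\varphi_0)$, choose a smooth function $\tilde\psi$, bounded together with its derivative, such that

$$\int\tilde\psi\varphi_0=0,\qquad\int\tilde\psi\psi\varphi_0=\kappa',\qquad\int\tilde\psi^2\varphi_0\le(1+a)/\sigma^2 .$$

For small $|\alpha|$, let $q(\alpha)$ be the $\tau$-quantile of the density $\varphi_\alpha=\varphi_0(1+\alpha\tilde\psi)$. Implicit differentiation gives $q'(0)=1$. Put $\alpha(z)=\alpha_0\tanh(z/\alpha_0)$ and

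$$\varphi(y\mid z)=\varphi_{\alpha(z)}\{y-z+q(\alpha(z))\}.$$

This density has $\tau$-quantile $z$. For small $\alpha_0$ it is at least $\kappa$ on $[z-w_0,z+w_0]$, and its score is bounded. The shift $z-q(\alpha(z))$ has derivative zero at $z=0$, so the score there is $\tilde\psi$. Continuity of $I$ follows by dominated convergence. □

### 3.3. A strongly convex surrogate for the check loss

Set

$$L=\log\log n,\quad m=\lfloor n/L\rfloor,\quad \epsilon=L^{-16\gamma/(2\gamma-1)},\quad M=\epsilon^{-2},\quad\eta=ML^{-8}.$$

Then $\epsilon^{2-1/\gamma}=L^{-16}$ and $L^8\le1/\epsilon\le\eta$. We repeatedly use

$$\exp(L^{O(1)})=N^{o(1)},\qquad N\delta^2=N^{1-2\gamma},\qquad 2\gamma>1. \tag{5}$$

*Truncation.* Replace each observation with $Q_\delta(X)>LN$ by $(0,0)$. This preserves Assumption 2, which holds for $W=0$. A replacement has probability $O(1/L)$. By Hölder's inequality, the new value of $E\langle X,\beta\rangle^2$ is $\{1+o(1)\}\|\beta\|_C^2$, uniformly in $\beta$. Thus Assumption 3, (2) and Lemma 3.2 remain valid, since none uses centering. Except in the lower bound, $(X,Y)$ now denotes the modified pair in all proofs.

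*Coordinates.* Let $D$ be the smallest integer with $B^2\lambda_{D+1}^\circ\le\epsilon^2\delta^2$, and let $\mathcal S=\operatorname{span}(e_1,\dots,e_D)$. Then $D\asymp N\epsilon^{-1/\gamma}$. Projection onto $\mathcal S$ is orthogonal for both $\|\cdot\|_{\mathcal H}$ and $\|\cdot\|_\circ$. It moves points of $\mathcal B$ by at most $\epsilon\delta$ in $\|\cdot\|_\circ$. Projecting the estimator of Lemma 3.2(ii), we obtain a pilot with

$$\check\beta\in\mathcal S\cap\mathcal B,\qquad E\|\check\beta-\beta_0\|_\circ^{10}\lesssim L^5\delta^{10}. \tag{6}$$

Use $m$ new observations to choose a basis $b_1,\dots,b_D$ of $\mathcal S$ that is orthogonal in $\mathcal H$ and orthonormal for the form $m^{-1}\sum_i\langle X_i,\cdot\rangle^2$. For a new predictor, put $x=(\langle X,b_k\rangle)_{k\le D}$. Let $\mathcal A$ be the event that this basis exists and

$$\|Exx^\top-I\|\le1/L,\qquad\|\check\beta-\beta_0\|_\circ\le L\delta .$$

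By (2), $\langle X,\beta\rangle^2\le L^{O(1)}N\,E\langle X,\beta\rangle^2$ on $\mathcal S$. In population-orthonormal coordinates, the empirical Gram matrix therefore has mean squared Frobenius error at most $L^{O(1)}N^2/m$. Together with (5) and (6), this gives $P(\mathcal A^c)=O(L^{-5})$.

We condition on the first $22m$ observations and suppose that $\mathcal A$ holds. Then $|x|^2\le L^{O(1)}N$. Define

$$\beta_\theta=\check\beta+\delta\sum_k\theta_kb_k,\qquad Y^*=\frac{Y-\langle X,\check\beta\rangle}{\delta},\qquad f_\beta=\frac{\langle X,\beta-\check\beta\rangle}{\delta},$$

so that $f_{\beta_\theta}=x^\top\theta$. If $\beta\in\mathcal B$ and $\|\beta-\check\beta\|_\circ\le2L\delta$, then

$$|f_\beta|\le L^{O(1)}\sqrt N,\qquad Ef_\beta^2\lesssim L^2. \tag{7}$$

The function $\mathcal E(y)=\delta^{-1}E\{\rho(Y^*-y)-\rho(Y^*-f_{\beta_0})\mid X\}$ is nonnegative. For $\beta$ as in (7), we have $\delta|f_\beta-f_{\beta_0}|\le w_0$ by (5). Hence

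$$\mathcal E(f_\beta)\ge\frac\kappa2(f_\beta-f_{\beta_0})^2,\qquad E\,\mathcal E(f_\beta)=\ell(\beta)/\delta^2. \tag{8}$$

For a probability vector $\pi$, write $\pi(a)=\sum_i\pi_ia_i$. Functions and products of vectors are taken entrywise.

**Lemma 3.4.** *Let $\pi$ be a positive probability vector on a finite set $\mathcal I$, and let $z,v\in\mathbb R^{\mathcal I}$. There are a stochastic matrix $\Gamma$ with $\pi\Gamma=\pi$ and a convex function $\Phi$ with 1-Lipschitz derivative such that, for $g=z+v-\Gamma z$,*

$$|\Phi'|\le\max_i|g_i|,\qquad\pi\{\Phi(z+v)-\Phi(z)\}\ge\pi(g^2)/2 .$$

**Proof.** Choose $\Gamma$ to minimize $\pi(g^2)$. By first-order optimality, $\Gamma$ maximizes $\Gamma'\mapsto\pi(g\,\Gamma'z)$ over the same polytope. Linear programming duality gives vectors $a,a'$ with $a_i+a'_k\ge g_iz_k$ for all $i,k$, and $\pi(a+a')=\pi(g\,\Gamma z)$. Take the Moreau envelope

$$\Phi(y)=\min_u\Big\{\max_i(g_iu-a_i)+(y-u)^2/2\Big\}.$$

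It has the stated regularity. Also $\Phi(z_k)\le a'_k$ and $\Phi(y)\ge g_iy-a_i-g_i^2/2$. Set $y=z_i+v_i$ and average over $\pi$. □

In the next theorem, each new observation carries an independent index $t$, uniform on $\{1,\dots,m\}$. We write $\bar E$ for expectation over a new triple $(X,Y,t)$, with earlier data fixed.

**Theorem 3.5.** *From $2m$ further observations one can construct functions $q_t(X)$ and $\Lambda_t(\cdot\,;X)$, $t\le m$, such that $\Lambda=\Lambda_t(\cdot\,;X)$ is smooth and*

$$\kappa\le\Lambda''\le\kappa+M,\qquad|\Lambda'(0)|\le L^{O(1)}\sqrt N,\qquad|\Lambda^{(k+2)}|\le2M\epsilon^{-3k}\quad(k\ge0). \tag{9}$$

*Put $Z=\psi\{Y^*-q_t(X)\}$ and $\mu=\bar E(Zx)/\delta$, and let $\theta^*$ minimize*

$$\mathcal L(\theta)=\bar E\Lambda(x^\top\theta)-\mu^\top\theta .$$

*There is $\theta_0$ with $\beta_{\theta_0}\in\mathcal B$ and $\|\beta_{\theta_0}-\beta_0\|_\circ\le2\epsilon\delta$ such that, with probability $1-O(L^{-5})$,*

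$$|\theta^*-\theta_0|^2\lesssim1/L,\qquad\bar E(Z^2xx^\top)\preceq\{\tau(1-\tau)+o(1)\}I. \tag{10}$$

**Proof.** *Step 1: candidates and directions.* Choose $\Theta\subset\mathbb R^D$ so that $\{\beta_\theta:\theta\in\Theta\}$ is a maximal $\epsilon\delta$-separated subset, for $\|\cdot\|_\circ$, of

$$\{\beta\in\mathcal S\cap\mathcal B:\|\beta-\check\beta\|_\circ\le L\delta\}.$$

This set contains the projection of $\beta_0$. Thus $\beta_0$ lies in one of the cells $\mathcal K_\theta=\{\beta\in\mathcal B:\|\beta-\beta_\theta\|_\circ\le2\epsilon\delta\}$, whose index we call $\theta_0$. Using $m$ new observations, let $\beta^\theta$ minimize $\ell_m$ over $\mathcal K_\theta$, for each $\theta$. Lemma 3.2(i) gives

$$E\ell(\beta^{\theta_0})/\delta^2\lesssim L^{1/2}\epsilon^{1-1/(2\gamma)}\le L^{-7}. \tag{11}$$

Let $\mathcal N$ be a maximal $\epsilon^3$-separated subset of the unit ball of $\mathbb R^D$. Let $\mathcal V$ consist of the following functions of $X$:

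$$0,\qquad x^\top\omega,\qquad\pm\min\{(x^\top\omega)^2/L,\,1\}\qquad(\omega\in\mathcal N).$$

Put $\mathcal I=\Theta\times\mathcal V$. Volume comparison gives $\log|\mathcal I|\lesssim D\log L$. For $i=(\theta,v)$ and a given $X$, write

$$z_i=x^\top\theta,\qquad f_i=f_{\beta^\theta},\qquad\Delta_i=f_i-z_i,\qquad v_i=v(X).$$

Over a new $X$, uniformly in $i$,

$$E\Delta_i^2\lesssim\epsilon^2,\qquad Ef_i^2\lesssim L^2,\qquad Ev_i^2\le2. \tag{12}$$

*Step 2: the construction.* Process $m$ more observations in order. Before round $t$ we hold a probability vector $\pi=\pi_t$ on $\mathcal I$. For each value of $X$, apply Lemma 3.4 to $\pi,z,v$ and define

$$q=q_t(X)=\pi(f)+\pi(v)/\epsilon,\qquad\Psi(y)=\Psi_t(y;X)=\kappa y^2/2+M\Phi(y).$$

At the observation of round $t$, put $Z=\psi(Y^*-q)$ and $V=\Gamma(f^2)-(\Gamma f)^2$, and compute the vectors

$$\begin{aligned}
S&=(1-\epsilon)\Gamma\rho(Y^*-f)+\epsilon\rho(Y^*-q)-\rho(Y^*-f)+Zv,\\
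T&=(1-\epsilon)\kappa V/2+\Psi(z+v)-\Psi(z),\\
R_t&=S/\delta-T,\qquad a_t=\eta\delta^2R_t .
\end{aligned}$$

The weights are $\pi_{ti}\propto\exp\sum_{j<t}(a_{ji}+a_{ji}^2)$.

We will show that the $\pi_t$-average of the reward $R_t$ is almost nonpositive for every response. In the correct cell, its mean controls how far $\theta_0$ is from minimizing the surrogate.

All of $|z_i|,|f_i|,|v_i|,|g_i|,|q|$ are at most some $U=L^{O(1)}\sqrt N$. Hence $|S_i|\lesssim U$ and $|T_i|\le L^{O(1)}N$. By (5), $|a_{ti}|\le1/2$.

*Step 3: one round.* Let $\chi=\rho(Y^*-f)-\rho(Y^*-q)+Z(f-q)$. Convexity of $\rho$ gives $0\le\chi_i\le2U$. Substitution yields

$$S=(1-\epsilon)\Gamma\chi-\chi+Z\alpha,\qquad\alpha=g+(I-\Gamma)\Delta+\epsilon\Gamma f-\epsilon q .$$

The choice of $q$ makes $\pi(\alpha)=0$, so removing the constant $\epsilon q$ from $\alpha$ can only increase $\pi(\alpha^2)$. Also, $\Gamma$ is a contraction of $\mathcal L_2(\pi)$. With $\Omega=\pi(g^2+\Delta^2+\epsilon^2f^2)$, we obtain

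$$\pi(S)=-\epsilon\pi(\chi),\qquad\pi(S^2)\lesssim U\pi(\chi)+\Omega .$$

Since $\pi(V)=\pi\{f^2-(\Gamma f)^2\}$, Lemma 3.4 gives

$$\begin{aligned}
\pi(T)&\ge\frac M2\pi(g^2)+\frac\kappa2\pi\{f^2-z^2+(z+v)^2-(\Gamma f)^2-\epsilon V\}\\
&\ge\frac M2\pi(g^2)-O(\Omega/\epsilon).
\end{aligned}$$

The last step uses $z=f-\Delta$, $z+v=\Gamma f+g-\Gamma\Delta$ and $2|ab|\le\epsilon a^2+b^2/\epsilon$. The bound on $\Phi'$ and $V^2\le U^2\Gamma(f^2)$ give $\pi(T^2)\le L^{O(1)}N\pi(f^2+v^2)$.

Combining these bounds with $1/\epsilon\le\eta$, we have, for a constant $c_1$,

$$\begin{aligned}
\pi(R_t+3\eta\delta^2R_t^2)\le{}&-(\epsilon/\delta-c_1\eta U)\pi(\chi)-(M/2-c_1\eta)\pi(g^2)\\
&+c_1\eta\,\pi(\Delta^2+\epsilon^2f^2)+L^{O(1)}N\delta^2\pi(f^2+v^2).
\end{aligned}$$

The first two terms are nonpositive, by (5) and $\eta=o(M)$. Let $E_t$ denote expectation given the data before round $t$. These data determine $\pi_t$, so (12) implies

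$$E_t\pi_t(R_t+3\eta\delta^2R_t^2)\le O(L^{-6}). \tag{13}$$

*Step 4: all rounds.* For $|a|\le1/2$,

$$e^{a+a^2}\le1+a+3a^2,\qquad e^{-a-a^2}\le1-a .$$

The first inequality, applied to the normalizing sums of the weights, gives

$$\max_i\sum_t(a_{ti}+a_{ti}^2)\le\log|\mathcal I|+\sum_t\pi_t(a_t+3a_t^2).$$

The second shows that $\exp\sum_{j\le t}(E_ja_{ji}-a_{ji}-a_{ji}^2)$ is a supermartingale for each $i$. Summing over $i$ and using Jensen's inequality,

$$E\max_i\sum_t(E_ta_{ti}-a_{ti}-a_{ti}^2)\le\log|\mathcal I| .$$

Since $\log|\mathcal I|/(m\eta\delta^2)\lesssim L^{-7}\log L$, these two bounds and (13) yield

$$E\max_i\frac1m\sum_tE_tR_{ti}\le O(L^{-6}). \tag{14}$$

Conditionally on the past and on the current $X$, the mean of $R_t$ is

$$(1-\epsilon)\{\Gamma\mathcal E(f)-\kappa V/2\}+\epsilon\mathcal E(q)-\mathcal E(f)+E_t(Z\mid X)v/\delta-\Psi(z+v)+\Psi(z).$$

By (8), $\Gamma\mathcal E(f)\ge\frac\kappa2\Gamma\{(f-f_{\beta_0})^2\}\ge\kappa V/2$. The first two terms are therefore nonnegative. Restrict the maximum in (14) to $i=(\theta_0,v)$ and use (11). It follows that

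$$\Xi=\max_{v\in\mathcal V}\bar E\{Zv/\delta-\Psi(x^\top\theta_0+v)+\Psi(x^\top\theta_0)\}$$

has expectation at most $O(L^{-6})$. Since $0\in\mathcal V$, we have $\Xi\ge0$. Hence $\Xi\le1/L$ with probability $1-O(L^{-5})$.

*Step 5: smoothing and conclusion.* Let $K$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Bernstein's inequality for band-limited functions gives $\int|K^{(k)}|\le1$. Define $\Lambda$ as the convolution of $\Psi$ with $\epsilon^{-3}K(\cdot/\epsilon^3)$. Then (9) holds, and $|\Lambda'-\Psi'|\lesssim M\epsilon^3=\epsilon$. On the event $\Xi\le1/L$,

$$\bar E(Zv)/\delta\le\bar E\{\Lambda(x^\top\theta_0+v)-\Lambda(x^\top\theta_0)\}+2/L,\qquad v\in\mathcal V. \tag{15}$$

Put $\kappa_n=\kappa(1-1/L)$, so that $\kappa_nI\preceq\nabla^2\mathcal L\preceq2MI$. The linear functions in (15) give $\mathcal L(\theta_0+\omega)\ge\mathcal L(\theta_0)-2/L$ for $\omega\in\mathcal N$. Taking $\omega$ near the unit direction of steepest descent shows that $|\nabla\mathcal L(\theta_0)|\le2M$. Thus $\mathcal L$ is $4M$-Lipschitz on the unit ball about $\theta_0$, and the inequality extends to all $|\omega|\le1$ with $3/L$ in place of $2/L$.

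If $|\omega|\le1$ and $\mathcal L(\theta_0+\omega)\le\mathcal L(\theta_0)$, strong convexity at the midpoint gives $\kappa_n|\omega|^2/8\le3/L$. Applying this along the segment from $\theta_0$ to $\theta^*$ proves the first part of (10).

The truncated quadratic functions in (15) give

$$|\bar E[Z\min\{(x^\top\omega)^2,L\}]|\le L^{O(1)}\delta\sqrt N=o(1),\qquad\omega\in\mathcal N .$$

Removing the truncation costs $O(L^{1-p/2})$, by Assumption 3. Hence $\|\bar E(Zxx^\top)\|=o(1)$. The identity $Z^2=\tau(1-\tau)+(2\tau-1)Z$ completes the proof. □

### 3.4. Linearization of the surrogate minimizer

The vector $\mu$ has an unbiased estimator, but $\theta^*$ depends on it nonlinearly. We remove this nonlinearity using the following case of the Poisson Fock space isometry (Last and Penrose, 2011).

Let $\xi_1,\xi_2,\dots$ be independent copies of a bounded random vector $\xi$. Let $\nu$ be an independent Poisson variable with mean $m'$. For a vector $c$, put $\theta=c+E\xi$ and $\Sigma=E\xi\xi^\top/m'$. For a smooth function $F$ and a vector $x$, define

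$$\mathcal U(F,x)=\sum_{j=0}^\nu F^{(j)}(x^\top c)\sum_{1\le i_1<\dots<i_j\le\nu}\ \prod_{l=1}^j\frac{x^\top\xi_{i_l}}{m'} .$$

**Lemma 3.6.** *Suppose that, for some $a$, $|F^{(j)}|\le a^j$ and $|\tilde F^{(j)}|\le a^j$ for all $j\ge1$. For fixed $x$ and $\tilde x$,*

$$E\{\mathcal U(F,x)\,\mathcal U(\tilde F,\tilde x)\}=\sum_{j\ge0}F^{(j)}(x^\top\theta)\tilde F^{(j)}(\tilde x^\top\theta)\frac{(x^\top\Sigma\tilde x)^j}{j!}. \tag{16}$$

**Proof.** For $F(y)=e^{uy}$, we have $\mathcal U(F,x)=e^{ux^\top c}\prod_{i\le\nu}(1+ux^\top\xi_i/m')$. Take also $\tilde F(y)=e^{\tilde uy}$. By the Poisson generating function, both sides of (16) equal

$$\exp(ux^\top\theta+\tilde u\tilde x^\top\theta+u\tilde u\,x^\top\Sigma\tilde x).$$

Comparing coefficients proves (16) for polynomials. The general case follows by Taylor approximation and dominated convergence, since the approximating values of $\mathcal U$ are bounded by a constant to the power $\nu+1$. □

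**Theorem 3.7.** *Suppose that $\mathcal A$ and (10) hold. From $2m$ further observations one can compute a vector $c$ and a matrix $A$ such that, with conditional probability $1-O(L^{-5})$,*

$$\|A\|\le1/\kappa_n,\qquad|c+A\mu-\theta^*|\le1/L .$$

**Proof.** Let $G(\theta)=\bar E\{x\Lambda'(x^\top\theta)\}$ and $H(\theta)=\bar E\{xx^\top\Lambda''(x^\top\theta)\}$. Then $G(\theta^*)=\mu$. Put $J=\lceil2ML\rceil$ and $m'=\lfloor m/(4J)\rfloor$. We first assume an unlimited supply of observations.

*Step 1: one linearization.* Suppose that $c$ and $A$ are known, that $\|A\|\le1/\kappa_n$, and that the unknown vector $\theta=c+A\mu$ satisfies $|\theta|\le L^2$. We construct $\hat c$ and a symmetric matrix $\hat H$ such that, for a fixed $\varrho>0$,

$$\kappa_nI\preceq\hat H\preceq2MI,\qquad E|\hat c+\hat H\theta-G(\theta)|^2\le N^{-\varrho}. \tag{17}$$

Take $\xi=AZx/\delta$. Form $\mathcal U_1$ and $\mathcal U_2$ from two independent Poisson batches. From the second batch, also form $\hat\theta=c+\sum_{i\le\nu}\xi_i/m'$, which has mean $\theta$ and covariance $\Sigma$. Two further batches, each of size $m'$, are used as follows.

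- Average $xx^\top\mathcal U_1(\Lambda'',x)$ over the first. Let $\hat H$ be the Frobenius projection of this average onto $\{\kappa_nI\preceq H\preceq2MI\}$.
- Average $x\,\mathcal U_2(\Lambda',x)$ over the second to obtain $\hat G$.

With $\hat c=\hat G-\hat H\hat\theta$, we have

$$\hat c+\hat H\theta-G(\theta)=\{\hat G-G(\theta)-H(\theta)(\hat\theta-\theta)\}+\{H(\theta)-\hat H\}(\hat\theta-\theta). \tag{18}$$

Here $\|\Sigma\|\lesssim1/(m'\delta^2)\le L^{O(1)}/N$. Let $\tilde x$ come from an independent triple, and let $\bar E$ average over both triples. Then $|x^\top\Sigma\tilde x|\le L^{O(1)}$. Assumption 3, applied conditionally on $\tilde x$, gives

$$(\bar E|x^\top\tilde x|^p)^{1/p}\le L^{O(1)}N^{1/2},\qquad(\bar E|x^\top\Sigma\tilde x|^p)^{1/p}\le L^{O(1)}N^{-1/2}. \tag{19}$$

By (5), (9) and (16), $E\,\mathcal U_1(\Lambda'',x)^2\le N^{o(1)}$ and $E\,\mathcal U_2(\Lambda',x)^2\le N^{1+o(1)}$. Replacing either batch average by $\bar E$ therefore has mean squared error at most $N^{2+o(1)}/m'=N^{1-2\gamma+o(1)}$.

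Let $F_1=\Lambda''-\Lambda''(x^\top\theta)$, and let $F_2$ be $\Lambda'$ minus its tangent line at $x^\top\theta$. Linearity of $\mathcal U$ gives

$$\begin{aligned}
\bar E\{xx^\top\mathcal U_1(\Lambda'',x)\}-H(\theta)&=\bar E\{xx^\top\mathcal U_1(F_1,x)\},\\
\bar E\{x\,\mathcal U_2(\Lambda',x)\}-G(\theta)-H(\theta)(\hat\theta-\theta)&=\bar E\{x\,\mathcal U_2(F_2,x)\}.
\end{aligned}$$

The series (16) starts at $j=1$ for $F_1$ and at $j=2$ for $F_2$. Expand the squared norms using two independent triples. Since $p\le3$ and $|x^\top\Sigma\tilde x|\le L^{O(1)}$, the bounds (9) and (19) and Hölder's inequality give

$$\begin{aligned}
E\|\bar E\{xx^\top\mathcal U_1(F_1,x)\}\|_F^2&\le N^{o(1)}\bar E\{|x^\top\tilde x|^2|x^\top\Sigma\tilde x|^{p-2}\}\le N^{2-p/2+o(1)},\\
E|\bar E\{x\,\mathcal U_2(F_2,x)\}|^2&\le N^{o(1)}\bar E\{|x^\top\tilde x|\,|x^\top\Sigma\tilde x|^{p-1}\}\le N^{1-p/2+o(1)}.
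\end{aligned}$$

The projection defining $\hat H$ does not increase the distance to $H(\theta)$. By independence, the last term of (18) has second moment at most $\|\Sigma\|\,E\|\hat H-H(\theta)\|_F^2$. This proves (17) with $\varrho=\frac12\min(p/2-1,\,2\gamma-1)$.

*Step 2: iteration.* Start from $c^{(0)}=0$ and $A^{(0)}=0$. At step $k$, apply Step 1 to $(c^{(k)},A^{(k)})$ with new data, and set

$$c^{(k+1)}=c^{(k)}-\frac{\hat Hc^{(k)}+\hat c}{2M},\qquad A^{(k+1)}=A^{(k)}-\frac{\hat HA^{(k)}-I}{2M}.$$

Since $\|I-\hat H/(2M)\|\le1-\kappa_n/(2M)$, the bound $\|A^{(k)}\|\le1/\kappa_n$ is preserved. The unobserved vectors $\theta^{(k)}=c^{(k)}+A^{(k)}\mu$ satisfy

$$\theta^{(k+1)}=\theta^{(k)}-(\hat c+\hat H\theta^{(k)}-\mu)/(2M).$$

This is gradient descent for $\mathcal L$ with the error bounded in (17). While $|\theta^{(k)}|\le L^2$, that error exceeds $N^{-\varrho/4}$ with conditional probability at most $N^{-\varrho/2}$. Outside an event of probability $JN^{-\varrho/2}$, induction gives

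$$|\theta^{(k)}-\theta^*|\le\{1-\kappa_n/(2M)\}^k|\theta^*|+kN^{-\varrho/4},\qquad k\le J .$$

Since $|\theta^*|\lesssim L$, this inequality also maintains $|\theta^{(k)}|\le L^2$. At $k=J$ its right side is below $1/L$.

The number of observations used has mean at most $m$ and variance at most $m$. It exceeds $2m$ with probability at most $1/m$, in which case we stop. □

### 3.5. Exact minimax risk

Fix a law of the original predictor that satisfies Assumptions 1 and 3. Let $\mathcal P$ be the class of all laws of $(X,Y)$ with this marginal that satisfy Assumptions 2 and 4.

**Theorem 3.8.** *As $n\to\infty$,*

$$\inf_{\tilde\beta}\sup_{P\in\mathcal P}E\|\tilde\beta-\beta_0\|_C^2\ge\{1-o(1)\}\mathcal R_n .$$

*This remains true if the law of $X$ is known and the errors are required to have smooth positive conditional densities.*

**Theorem 3.9.** *There is an estimator $\hat\beta$, depending only on the data and on $(\mathcal H,s,B,\tau,\kappa)$, such that*

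$$\sup_{P\in\mathcal P}E\|\hat\beta-\beta_0\|_C^2\le\{1+o(1)\}\mathcal R_n .$$

*The $o(1)$ term is uniform over predictor laws that satisfy Assumptions 1 and 3 with fixed constants.*

The minimax risk is thus asymptotic to $\mathcal R_n\asymp n^{-2(r+s)/(2r+2s+d)}$. For $d=2$, this order is the rate of Zhang et al. (2024). If $k^{2\gamma}\lambda_k\to\lambda_*$, replacing the sum in (1) by an integral gives

$$\mathcal R_n\sim\{(2\gamma+1)\lambda_*B^2\}^{1/(2\gamma+1)}\left\{\frac{\gamma}{\gamma+1}\cdot\frac{\tau(1-\tau)}{\kappa^2n}\right\}^{2\gamma/(2\gamma+1)} .$$

Assumption 3 cannot be relaxed to $p=2$. Let $(\mu_k,\phi_k)$ be the eigenpairs of $C$, and let $X=\pm(2^k\mu_k)^{1/2}\phi_k$ with probability $2^{-k-1}$ for each sign and each $k\ge1$. This predictor has covariance $C$. For $j=\lceil\log_2(2n)\rceil$, the min–max principle gives $\beta\in\mathcal B$ orthogonal in $\mathcal L_2$ to $\phi_1,\dots,\phi_j$, with $\|\beta\|_C^2\ge B^2\lambda_{j+1}$. When $W=0$, the slopes $\pm\beta$ produce identical samples with probability at least $1/2$. The minimax risk is then at least of order $(\log n)^{-2\gamma}$.

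### 3.6. Proofs of results on the minimax risk

**Proof of Theorem 3.8.** We follow the van Trees approach to Pinsker's bound (Belitser and Levit, 1995). Let $h_k$ be the eigenfunctions associated with $\lambda_k$, normalized by $\|h_k\|_C=1$, so that $\|h_k\|_{\mathcal H}^2=1/\lambda_k$. Put $w_k=(1-u_n\lambda_k^{-1/2})_+$. All sums below run over the $O(N)$ indices with $w_k>0$. Define

$$\varsigma_k^2=\frac{\sigma^2w_k}{n(1-w_k)}=\frac{\sigma^2w_k\sqrt{\lambda_k}}{nu_n}.$$

The first-order condition in (1) is $B^2u_n=\sigma^2n^{-1}\sum w_k\lambda_k^{-1/2}$. It yields

$$\sum\varsigma_k^2/\lambda_k=B^2,\qquad\mathcal R_n=\frac{\sigma^2}n\sum w_k=\sum(n/\sigma^2+\varsigma_k^{-2})^{-1}.$$

Moreover, $\max_k\varsigma_k^2/\lambda_k\lesssim1/N$ and $\sum\varsigma_k^2\lesssim\sqrt N/(n\delta)\to0$.

Fix $a>0$. By truncating a normal density smoothly, choose independent, identically distributed variables $\zeta_k$ with a smooth compactly supported density, mean zero, variance below one, and Fisher information at most $1+a$. Take $\beta_0=\sum\varsigma_k\zeta_kh_k$. Given $X$, draw $Y$ from the density $\varphi(\cdot\mid\langle X,\beta_0\rangle)$ of Lemma 3.3.

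Under this prior, $\langle X,\beta_0\rangle\to0$ in probability. Since $I$ is bounded and continuous, Assumption 3 and Hölder's inequality give

$$E\{I(\langle X,\beta_0\rangle)\langle X,h_k\rangle^2\}=I(0)+o(1),\qquad\text{uniformly in }k .$$

The van Trees inequality bounds the Bayes squared error of a scalar parameter below by the reciprocal of the mean Fisher information of the sample plus that of the prior (Gill and Levit, 1995). Apply it to each coefficient conditionally on the others, and use Jensen's inequality. The Bayes risk is at least $\mathcal R_n/\{1+a+o(1)\}$.

It remains to restrict to $\mathcal B$. By Hoeffding's inequality, $\|\beta_0\|_{\mathcal H}^2=\sum\zeta_k^2\varsigma_k^2/\lambda_k$ exceeds $B^2$ with probability at most $e^{-c_aN}$, where $c_a>0$. Projecting an estimator onto $\mathcal B$ in $\|\cdot\|_C$ does not increase its risk on $\mathcal B$, and makes its loss bounded on the support of the prior. The event $\beta_0\notin\mathcal B$ thus contributes $o(\mathcal R_n)$. Let $a\downarrow0$. □

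**Proof of Theorem 3.9.** Carry out the constructions of Subsections 3.3 and 3.4. With the remaining $n'=n-26m$ observations, compute

$$\tilde\theta=c+\frac{A}{n'\delta}\sum_iZ_ix_i,\qquad\text{and write}\qquad\beta_{\tilde\theta}=\sum_{k\le D}y_kb_k .$$

Let $\hat\lambda_k=\|b_k\|_{\mathcal H}^{-2}$, with the basis ordered so that these decrease. Let $\hat u$ and $\hat{\mathcal R}_n$ be the minimizer and minimum in (1) for $\hat\lambda_1,\dots,\hat\lambda_D$. Put

$$\hat w_k=(1-\hat u\hat\lambda_k^{-1/2})_+,\qquad\tilde\beta=\sum_k\hat w_ky_kb_k .$$

Set $\hat\beta=\tilde\beta$ if every step is defined and $\|\tilde\beta-\check\beta\|_\circ\le L^2\delta$. Otherwise set $\hat\beta=\check\beta$.

Let $\mathcal G$ be the event on which $\mathcal A$, (10) and the conclusion of Theorem 3.7 hold. It is independent of the last $n'$ observations, and $P(\mathcal G^c)=O(L^{-5})$. We always have

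$$\|\hat\beta-\beta_0\|_C^2\lesssim L^4\delta^2+\|\check\beta-\beta_0\|_\circ^2 .$$

By (6) and Hölder's inequality, $\mathcal G^c$ contributes $O(\delta^2/L)=o(\mathcal R_n)$ to the risk.

Now condition on the earlier data, on $\mathcal G$. If the pilot replaces $\tilde\beta$, the error of $\tilde\beta$ is at least of order $L^2\delta$, while that of the pilot is $O(L\delta)$. It is therefore enough to bound the risk of $\tilde\beta$.

On $\mathcal S$, the Euclidean norm of the coefficients is $\{1+o(1)\}\|\cdot\|_C$. The min–max principle gives $\hat\lambda_k\le\{1+o(1)\}\lambda_k$, uniformly in $k$. Rescaling $u$ in (1) then shows that $\hat{\mathcal R}_n\le\{1+o(1)\}\mathcal R_n$.

Let $y^0$ be the coefficient vector of $\beta_{\theta_0}\in\mathcal B$, so that $\sum_k(y_k^0)^2/\hat\lambda_k\le B^2$. Theorems 3.5 and 3.7 give

$$|Ey-y^0|=\delta|c+A\mu-\theta_0|=o(\delta),\qquad\operatorname{Cov}(y)\preceq\frac{A\,\bar E(Z^2xx^\top)A^\top}{n'}\preceq\{1+o(1)\}\frac{\sigma^2}nI .$$

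Since $(1-\hat w_k)^2\hat\lambda_k\le\hat u^2$ and $\mathcal R_n\asymp\delta^2$,

$$E\sum_k(\hat w_ky_k-y_k^0)^2\le\{B\hat u+o(\delta)\}^2+\{1+o(1)\}\frac{\sigma^2}n\sum_k\hat w_k^2\le\{1+o(1)\}\mathcal R_n .$$

Finally, $\|\beta_{\theta_0}-\beta_0\|_C=o(\delta)$, which proves the bound. Averaging $\hat\beta$ over the auxiliary randomization gives a nonrandomized estimator with no larger risk. □

## 4. Discussion

Under the linear growth condition, the first-order minimax risk depends on the errors only through $\tau(1-\tau)/\kappa^2$. Allowing atoms, gaps and unbounded densities costs nothing asymptotically compared with the smooth family of Lemma 3.3.

The estimator is built to establish this value. Its candidate set is exponentially large, and our bounds on the $o(1)$ terms decay very slowly. We do not claim that the thin-plate estimator of Zhang et al. (2024) attains the constant. We leave open whether the constant can be attained in polynomial time over the whole class, and whether it can be attained without knowing $r$, $s$, $B$ and $\kappa$.

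## References

Belitser, E.N. and Levit, B.Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

Cai, T.T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107** 1201–1216.

Cai, T.T. and Zhou, H.H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.* **37** 3204–3235.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* **66** 321–352.

Chinot, G., Lecué, G. and Lerasle, M. (2020). Robust statistical learning with Lipschitz and convex loss functions. *Probab. Theory Related Fields* **176** 897–940.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6** 925–942.

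Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Gozlan, N. and Juillet, N. (2020). On a mixture of Brenier and Strassen theorems. *Proc. Lond. Math. Soc.* **120** 434–463.

Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* **273** 3327–3405.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17** Paper No. 18.

Kato, K. (2012). Estimation in functional linear quantile regression. *Ann. Statist.* **40** 3108–3136.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

Last, G. and Penrose, M.D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150** 663–690.

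Li, R., Lu, W., Zhu, Z. and Lian, H. (2021). Optimal prediction of quantile functional linear regression in reproducing kernel Hilbert spaces. *J. Statist. Plann. Inference* **211** 162–170.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* **39** 1471–1495.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*.

Zhang, N., Liu, P., Kong, L., Jiang, B. and Huang, J.Z. (2024). Functional linear quantile regression on a two-dimensional domain. *Bernoulli* **30** 1800–1824.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.

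Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
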